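# Optimal stability of nonexpansive retractions under perturbation of the retract in Banach spaces with moduli of power type

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E$ be a $p$-uniformly smooth and $q$-uniformly convex Banach space, $1<p\le 2\le q<\infty$. Let $C,D$ be nonexpansive retracts of $E$ at Hausdorff distance at most $\delta$, and let $\ell\ge\max\{\delta,\operatorname{diam}D\}$. We construct a nonexpansive retraction onto $D$ which, at points within distance $d\ge\delta$ of $C$, differs from the sunny nonexpansive retraction onto $C$ by at most a constant times
$$\min\{d^{1/p}\delta^{1-1/p},\ \ell^{1-\gamma}\delta^{\gamma}\},\qquad \gamma=\frac{q(p-1)}{p(q-1)}.$$
For each $p$ and $q$, we also construct a six-dimensional space of this class in which the bound is optimal in all three parameters, however the two nonexpansive retractions are chosen. Thus the best Hölder exponent valid throughout the class is $\gamma$ for sets of bounded diameter. With no bound on the diameter, it is $1$ if $p=q=2$ and $1-1/p$ otherwise. The stability theorem of Kim and Tuyen for the regularization proximal point algorithm uses the exponent $(p-1)/2$.

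**Keywords:** nonexpansive retraction, Hausdorff distance, uniformly smooth and uniformly convex Banach space, regularization, stability

## 1 Introduction

Throughout, $E$ is a real Banach space, and $\langle x,x^*\rangle$ is the value of $x^*\in E^*$ at $x\in E$. We write $Q_C$ for the sunny nonexpansive retraction onto $C$ and $\mathcal H$ for the Hausdorff distance. The modulus of smoothness of $E$ is $\rho_E$, and $h_E(\tau)=\rho_E(\tau)/\tau$.

To find a common fixed point of nonexpansive mappings $T_i:C_i\to C_i$, Kim and Tuyen [1] studied the algorithm
$$r_n\sum_{i=1}^N(I-T_iR_i)x_{n+1}+x_{n+1}=t_nu+(1-t_n)x_n, \tag{1.1}$$
where $R_i$ is any nonexpansive retraction of $E$ onto $C_i$. They also proved that (1.1) is stable when $C_i$ is replaced by retracts $C_i^n$ with $\mathcal H(C_i^n,C_i)\le\delta_n$. For this they chose the sunny retractions and used the estimate
$$\|Q_Cx-Q_Dx\|\le K\sqrt{h_E(\delta)},\qquad \mathcal H(C,D)\le\delta\le1, \tag{1.2}$$
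which holds when $x$ and the distances of $C,D$ from the origin are bounded. This estimate produces the summability condition on $\sqrt{h_E(\delta_n)}$ in [1, Theorem 3.7].

The estimate (1.2) goes back to Alber, Reich and Yao [2] and Alber [3]. Powell and Wiesnet [4] gave a version in terms of a modulus of continuity of the duality mapping. If $\rho_E(\tau)=O(\tau^p)$, then (1.2) has Hölder exponent $(p-1)/2$. The corresponding question for metric projections was studied by Daniel [5] and Penot [6], among others, and the exponent $1/2$ in Hilbert space is classical.

Since (1.1) admits arbitrary nonexpansive retractions, one may try to improve (1.2) by changing the retractions as well as the proof. In a Hilbert space this is easy. If $C'$ is the closed $\delta$-neighborhood of $C$, then $Q_DQ_{C'}$ is a nonexpansive retraction onto $D$ within $2\delta$ of $Q_C$. However, de Figueiredo and Karlovitz [7] showed that a ball in a strictly convex space of dimension at least three is a nonexpansive retract only if the space is a Hilbert space. So this argument does not extend.

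In this article, we determine how far (1.2) can be improved in the class of $p$-uniformly smooth and $q$-uniformly convex spaces. The answer is the function
$$\omega(\delta,d,\ell)=\min\{d^{1/p}\delta^{1-1/p},\ \ell^{1-\gamma}\delta^\gamma\},\qquad \gamma=\frac{q(p-1)}{p(q-1)}, \tag{1.3}$$
where $d\ge\delta$ bounds the distance from $x$ to $C$ and $\ell\ge\delta$ bounds the diameter of $D$.

Theorem 3.4 attains (1.3) in every space of the class. For bounded sets its exponent $\gamma$ exceeds $1-1/p$, which is the best exponent for sunny retractions over the class. For $p=q=2$ it gives a Lipschitz estimate, even for unbounded sets. Theorem 3.8 gives a matching lower bound for all pairs of nonexpansive retractions, in one six-dimensional space for each $p$ and $q$. In particular, if $p=2<q$ and diameters are unrestricted, no choice of retractions improves the exponent $1/2$ in (1.2). We also obtain a lower bound for the accuracy of (1.1) with an inexact set.

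## 2 Preliminaries

We fix $1<p\le2\le q<\infty$ and put $p'=p/(p-1)$. Note that $0<\gamma\le1$ and
$$1-\gamma=\frac{q-p}{p(q-1)}.$$
The letters $K,c$ denote positive constants which depend only on $p$, $q$ and the space, and which may change from line to line.

**Definition 2.1.** The moduli of convexity and smoothness of $E$ are
$$\delta_E(\varepsilon)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|=\varepsilon\},$$
$$\rho_E(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\}.$$
The space is *$p$-uniformly smooth* if $\rho_E(\tau)\le K\tau^p$, and *$q$-uniformly convex* if $\delta_E(\varepsilon)\ge c\varepsilon^q$. A space with both properties will be called a *$(p,q)$-space*.

**Definition 2.2.** In a smooth space, $J$ denotes the gradient of $\|\cdot\|^p/p$. Thus $J0=0$ and $Jx=\|x\|^{p-2}j(x)$ for $x\neq0$, where $j$ is the normalized duality mapping.

**Lemma 2.3.** [8] *In a $(p,q)$-space there are $K,c>0$ and $c_0\in(0,1]$ such that, for all $x,y$,*
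$$\|x+y\|^p\le\|x\|^p+p\langle y,Jx\rangle+K\|y\|^p, \tag{2.1}$$
$$\langle x-y,Jx-Jy\rangle\ge c\|Jx-Jy\|^{p'}, \tag{2.2}$$
$$\|x\|^q\ge\|y\|^q+q\|y\|^{q-p}\langle x-y,Jy\rangle+c_0\|x-y\|^q. \tag{2.3}$$

Here (2.2) is the monotonicity inequality of [8] for the $p'$-uniformly convex space $E^*$, whose duality mapping with exponent $p'$ is $J^{-1}$. It implies
$$\|Jx-Jy\|\le K\|x-y\|^{p-1}. \tag{2.4}$$

**Lemma 2.4.** [9] *Let $p\le s\le q$. The $\ell_s$-sum of finitely or countably many spaces which are $p$-uniformly smooth with a common constant is $p$-uniformly smooth. The same holds for $q$-uniform convexity.*

**Definition 2.5.** A mapping $R:E\to C\subset E$ is a *retraction* onto $C$ if it fixes every point of $C$. It is *nonexpansive* if $\|Rx-Ry\|\le\|x-y\|$ for all $x,y$, and *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $x$ and all $t\ge0$. The range of a nonexpansive retraction is a *nonexpansive retract*.

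In a strictly convex space, nonexpansive retracts are closed and convex. Every nonexpansive retraction $R$ onto $C$ satisfies
$$\operatorname{dist}(x,C)\le\|x-Rx\|\le2\operatorname{dist}(x,C). \tag{2.5}$$

**Proposition 2.6.** [10, 11] *Every nonexpansive retract $C$ of a $(p,q)$-space admits a unique sunny nonexpansive retraction $Q_C$. The point $Q_Cx$ is the unique point of $C$ satisfying*
$$\langle x-Q_Cx,J(z-Q_Cx)\rangle\le0,\qquad\forall z\in C. \tag{2.6}$$

**Definition 2.7.** The Hausdorff distance between nonempty sets is
$$\mathcal H(C,D)=\max\Big\{\sup_{x\in C}\operatorname{dist}(x,D),\ \sup_{x\in D}\operatorname{dist}(x,C)\Big\}.$$

## 3 Main results

Two lemmas on sunny retractions prepare the upper bound.

**Lemma 3.1.** *Let $C,D$ be nonexpansive retracts of a $(p,q)$-space $E$ with $\mathcal H(C,D)\le\delta$. Then*
$$\|Q_Cx-Q_Dx\|\le K(\operatorname{dist}(x,C)+\delta)^{1/p}\delta^{1/p'},\qquad\forall x\in E.$$

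*Proof.* Put $y=Q_Cx$ and $z=Q_Dx$. By reflexivity, there are $y'\in D$ and $z'\in C$ with $\|y-y'\|\le\delta$ and $\|z-z'\|\le\delta$. By (2.6) and (2.4),
$$\begin{aligned}
\|y-z\|^p&=\langle x-z,J(y-z)\rangle-\langle x-y,J(y-z)\rangle\\
&\le\langle x-z,J(y-z)-J(y'-z)\rangle-\langle x-y,J(y-z)-J(y-z')\rangle\\
&\le K(\|x-y\|+\|x-z\|)\delta^{p-1}.
\end{aligned}$$
Now apply (2.5). □

**Remark 3.2.** For sunny retractions the exponent $1/p'$ is optimal even for bounded sets. In the plane with the $\ell_p$ norm, let $C$ and $D$ be the segments from the origin to $(\delta^{1/p'},0)$ and to $(\delta^{1/p'},\delta)$. Segments are nonexpansive retracts by the Hahn–Banach theorem. For $x=(0,1)$, (2.6) gives $Q_Cx=0$ and $Q_Dx=(\delta^{1/p'},\delta)/(1+\delta)$.

**Lemma 3.3.** *Let $C$ be a nonexpansive retract of a $(p,q)$-space $E$, and let $A=I-Q_C$. For all $y,\tilde y\in E$ and $\alpha,\tilde\alpha\ge0$,*
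$$\langle\alpha^pAy-\tilde\alpha^pA\tilde y,J(y-\tilde y)\rangle\ge-K|\alpha-\tilde\alpha|^p\max\{\|Ay\|,\|A\tilde y\|\}^p.$$

*Proof.* By symmetry, assume $\alpha\ge\tilde\alpha$. Put $e=Q_Cy-Q_C\tilde y$ and $f=J(y-\tilde y)-Je$. By (2.6), we have $\langle Ay,Je\rangle\ge0\ge\langle A\tilde y,Je\rangle$. Hence the left side is at least
$$\alpha^p\langle Ay-A\tilde y,f\rangle+(\alpha^p-\tilde\alpha^p)\langle A\tilde y,f\rangle.$$
Since $Ay-A\tilde y=(y-\tilde y)-e$, inequality (2.2) bounds this from below by
$$cs^{p'}-p(\alpha-\tilde\alpha)\|A\tilde y\|s,\qquad s=\alpha^{p-1}\|f\|.$$
Young's inequality finishes the proof. □

First, we construct a retraction onto the perturbed set which stays close to $Q_C$. It is obtained from one proximal step, with a weight that depends on the length of the step.

**Theorem 3.4.** *Suppose that $E$ is a $(p,q)$-space. Let $C,D$ be nonexpansive retracts of $E$ with $\mathcal H(C,D)\le\delta$, where $\delta>0$.*

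*(i) If $\max\{\delta,\operatorname{diam}D\}\le\ell<\infty$, there is a nonexpansive retraction $R$ onto $D$ such that*
$$\|Rx-Q_Cx\|\le K\omega(\delta,\operatorname{dist}(x,C)+\delta,\ell),\qquad\forall x\in E.$$

*(ii) If $p=q=2$, there is a nonexpansive retraction $R$ onto $D$ with $\sup_{x\in E}\|Rx-Q_Cx\|\le K\delta$, whether or not $D$ is bounded.*

*Proof.* Let $b\ge1$ be a number to be chosen in Step 4. No constant in Steps 1–3 depends on it. Put
$$A=I-Q_C,\qquad B=I-Q_D,\qquad \sigma=b\delta,\qquad\lambda(\tau)=\max\{\tau/\sigma-1,0\}.$$

*Step 1.* Fix $x\in E$. For $a\ge0$, the equation
$$y+aAy+bBy=x$$
has a unique solution $y_a$, namely the fixed point of the contraction $y\mapsto(x+aQ_Cy+bQ_Dy)/(1+a+b)$. This solution is continuous in $a$. For $z\in C$, nonexpansiveness gives $\|y_a-z\|\le\|x-z\|+b\|Bz\|$. Thus
$$a\mapsto b\,\lambda(\|x-y_a\|)^p$$
is a bounded continuous self-mapping of $[0,\infty)$. Let $a$ be its least fixed point, and set $Gx=y_a$ and $\tau(x)=\|x-Gx\|$. With $y=Gx$ and $\tau=\tau(x)$, we have
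$$x-y=aAy+bBy,\qquad a=b\lambda(\tau)^p. \tag{3.1}$$

Since $Q_D$ is sunny, $y_0=Q_Dx+Bx/(1+b)$. If $\|Bx\|\le\sigma$, then $a=0$. Therefore,
$$\|Bx\|\le\sigma\quad\Longrightarrow\quad Q_DGx=Q_Dx\ \text{ and }\ \tau(x)\le\|Bx\|. \tag{3.2}$$

For every $x$ we have $\tau\le\sigma(1+\lambda(\tau))\le2\delta(a+b)$. By (3.1), $(a+b)Ay=x-y+b(Ay-By)$, so
$$\|Ay\|\le2\delta+\|Ay-By\|.$$
Lemma 3.1, (2.5) and Young's inequality give $\|Ay-By\|\le\frac12\|Ay\|+K\delta$. Consequently,
$$\|AGx\|+\|BGx\|\le K\delta,\qquad\forall x\in E. \tag{3.3}$$

*Step 2.* Keep this notation and put $\bar y=Q_Cx+Ax/(1+a+b)$. Since $Q_C$ is sunny,
$$A\bar y=\frac{Ax}{1+a+b},\qquad x-\bar y=(a+b)A\bar y.$$
From $\|Ax\|\le\|Ay\|+2\tau$ we obtain $\|A\bar y\|\le K\delta$, and then $\|B\bar y\|\le K\delta$ by (2.5). Moreover,
$$y-\bar y=-a(Ay-A\bar y)-bBy+bA\bar y.$$
Pair this identity with $J(y-\bar y)$. Apply Lemma 3.3 to the three terms, with $(\alpha,\tilde\alpha)=(1,1)$, $(1,0)$ and $(0,1)$, respectively. This gives $\|y-\bar y\|^p\le Kb\delta^p$. Hence
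$$\|Q_DGx-Q_Cx\|\le\|By\|+\|y-\bar y\|+\|A\bar y\|\le Kb^{1/p}\delta. \tag{3.4}$$

*Step 3.* Let $x,\tilde x\in E$, labeled so that $\tau(x)\ge\tau(\tilde x)$. Put $h=x-\tilde x$ and $k=Gx-G\tilde x$. Then
$$0\le\tau(x)-\tau(\tilde x)\le\|h-k\|. \tag{3.5}$$
Let $\chi=1$ if $\tau(x)>\sigma$, and $\chi=0$ otherwise. The numbers $\lambda(\tau(x))$ and $\lambda(\tau(\tilde x))$ differ by at most $\chi\|h-k\|/\sigma$. By (3.1), (3.3) and Lemma 3.3, applied to $C$ and to $D$,
$$\langle h-k,Jk\rangle\ge-K_1\chi b^{1-p}\|h-k\|^p$$
for a constant $K_1$. Now (2.3) yields
$$\|h\|^q\ge\|k\|^q+c_0\|h-k\|^q-qK_1\chi b^{1-p}\|k\|^{q-p}\|h-k\|^p. \tag{3.6}$$

*Step 4.* Put $\kappa=c_0/(2q^q)$, and choose a constant $\Lambda\ge1$ with $qK_1\Lambda^{1-q}\le\kappa$.

If $p=q=2$, take $b=\Lambda$. Then $G$ is nonexpansive by (3.6), and $R=Q_DG$ proves (ii) by (3.2) and (3.4).

For (i), take
$$b=\Lambda(\ell/\delta)^{(q-p)/(q-1)},\qquad m=\sigma/\ell=\Lambda(\delta/\ell)^{(p-1)/(q-1)}.$$
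If $m>1$, then $\ell\le K\delta$. In that case $R=Q_D$ suffices, because $\|Q_Dx-Q_Cx\|\le\ell+\delta$ and $\omega\ge\delta$.

Assume $m\le1$. Fix $z_0\in D$ and define
$$\nu(x)=\frac{\min\{\tau(x),\sigma\}}{\ell},\qquad\mu(x)=\kappa\nu(x)^q,\qquad Rx=(1-\mu(x))Q_DGx+\mu(x)z_0.$$
By the convexity of $D$ and (3.2), $R$ is a retraction onto $D$.

Take $x,\tilde x$ as in Step 3, and write $\nu=\nu(x)$, $\mu=\mu(x)$. Our choices give $qK_1b^{1-p}\le\kappa m^{q-p}$, and $\nu=m$ when $\chi=1$. The term subtracted in (3.6) is therefore at most $\kappa(\nu^q\|k\|^q+\|h-k\|^q)$. Thus
$$\|h\|^q\ge(1-\mu)\|k\|^q+\tfrac12c_0\|h-k\|^q. \tag{3.7}$$
On the other hand, (3.5) gives
$$\|Rx-R\tilde x\|\le(1-\mu)\|k\|+(\mu-\mu(\tilde x))\ell\le(1-\mu)\|k\|+q\kappa\nu^{q-1}\|h-k\|.$$
If $\nu>0$, the right side is the convex combination of $\|k\|$ and $q\|h-k\|/\nu$ with weights $1-\mu$ and $\mu$. By the convexity of $t^q$ and (3.7),
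$$\|Rx-R\tilde x\|^q\le(1-\mu)\|k\|^q+\kappa q^q\|h-k\|^q\le\|h\|^q.$$
If $\nu=0$, the same conclusion follows directly from (3.7). So $R$ is nonexpansive.

*Step 5.* Put
$$\varepsilon=b^{1/p}\delta=\sigma^{1/p}\delta^{1/p'}=\Lambda^{1/p}\ell^{1-\gamma}\delta^\gamma.$$
Since $\delta\le\ell$, we have $\ell m^q=\Lambda^q\ell(\delta/\ell)^{p\gamma}\le K\varepsilon$. Together with (3.4), this gives $\|Rx-Q_Cx\|\le K\varepsilon$ for all $x$, which is the second bound in (1.3).

Let $d=\operatorname{dist}(x,C)+\delta$. If $2d\ge\sigma$, then $\varepsilon\le Kd^{1/p}\delta^{1/p'}$, and the first bound follows. If $2d<\sigma$, then (2.5) and (3.2) give
$$\|Rx-Q_Dx\|\le(2d/\sigma)^q\ell m^q\le K(d/\sigma)^{1/p}\varepsilon=Kd^{1/p}\delta^{1/p'}.$$
Lemma 3.1 now completes the proof. □

Next, we construct a space in which Theorem 3.4 cannot be improved. We flatten a norm in certain directions, then restore smoothness and convexity by averaging in the manner of Asplund [12].

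Let $|\cdot|$ and the dot denote the Euclidean norm and scalar product of $\mathbb R^2$. Let $X=\mathbb R^2\times\mathbb R^2$ with $\|(w,v)\|_X=(|w|^p+|v|^p)^{1/p}$. For $\zeta=(y,\xi)=(y,w,v)\in\mathbb R^2\times X=\mathbb R^6$, put
$$N_s(\zeta)=(|y|^s+\|\xi\|_X^s)^{1/s},\qquad s\in\{p,q\}.$$
By Lemma 2.4, $X$, $(\mathbb R^6,N_p)$ and $(\mathbb R^6,N_q)$ are $(p,q)$-spaces. Define
$$\delta_n=2^{-n},\quad\sigma_n=\delta_n^{(p-1)/(q-1)},\quad\varepsilon_n=\delta_n^\gamma,\quad\theta_n=\delta_n/\varepsilon_n,\quad f_n=(\cos\tfrac1n,\sin\tfrac1n).$$
Then
$$\delta_n\le\varepsilon_n\le\sigma_n,\qquad\varepsilon_n^p=\sigma_n^q,\qquad\theta_n^{p-1}\sigma_n=\varepsilon_n. \tag{3.8}$$
Since $\sigma_n$ decreases geometrically, we can fix $n_0\ge3$ such that
$$|f_n\cdot f_m|+5\sigma_n\le\cos\frac1{n(n+1)}+5\sigma_n\le1,\qquad n\ge n_0,\ m\ne n. \tag{3.9}$$

For $n\ge n_0$, let
$$P_n^\pm(y,w,v)=\big((y\cdot f_n)f_n,\ g,\ \pm\theta_ng\big),\qquad g=\frac{w\pm\theta_n^{p-1}v}{1+\theta_n^p}.$$
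By Hölder's inequality, $P_n^\pm$ is the product of norm-one projections of $\mathbb R^2$ and of $X$. So it has norm one for both $N_p$ and $N_q$. Let $\mathcal P$ be the family of all these projections, and define the norms
$$U(\zeta)=\max\Big\{\tfrac12N_p(\zeta),\ \sup_{P\in\mathcal P}N_p(P\zeta)\Big\},$$
$$V(\zeta)^p=2^{p-1}\min_{\eta\in\mathbb R^6}\{U(\eta)^p+N_p(\zeta-\eta)^p\}, \tag{3.10}$$
$$\|\zeta\|^q=V(\zeta)^q+N_q(\zeta)^q.$$
We denote $(\mathbb R^6,\|\cdot\|)$ by $E_{p,q}$. From now on, constants depend only on $p$ and $q$, and never on $n$.

**Lemma 3.5.** *$E_{p,q}$ is a $(p,q)$-space, and $N_q\le\|\cdot\|\le\frac32N_p$. Each $P\in\mathcal P$ has norm one in $E_{p,q}$, and $V=N_p$ on its range. The reflection $S(y,w,v)=(y,-w,v)$ is an isometry.*

*Proof.* We have $\frac12N_p\le U\le N_p$. Replacing $U$ by $N_p$ in (3.10) would give $N_p(\zeta)^p$, so $\frac12N_p\le V\le N_p$. Since $N_q\le N_p$ and $2^{1/q}\le\frac32$, the stated bounds follow.

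For $P\in\mathcal P$,
$$U(\eta)^p+N_p(\zeta-\eta)^p\ge N_p(P\eta)^p+N_p(P\zeta-P\eta)^p\ge2^{1-p}N_p(P\zeta)^p.$$
Thus $V(P\zeta)\le N_p(P\zeta)\le V(\zeta)$, which proves both assertions about $P$. The reflection $S$ preserves $N_p$ and $N_q$, and $SP_n^+S=P_n^-$. So it preserves all the norms above.

Use a minimizer $\eta$ for $\zeta$ in (3.10) also at $\zeta\pm h$. By (2.1) for $N_p$,
$$V(\zeta+h)^p+V(\zeta-h)^p\le2V(\zeta)^p+KV(h)^p.$$
Hence $V$ is $p$-uniformly smooth. Since $E_{p,q}$ embeds isometrically in $(\mathbb R^6,V)\oplus_q(\mathbb R^6,N_q)$, it is $p$-uniformly smooth by Lemma 2.4. Finally, the convexity of $V^q$ and (2.3) for $N_q$ give
$$\|\zeta+h\|^q+\|\zeta-h\|^q\ge2\|\zeta\|^q+c\|h\|^q.$$
So $E_{p,q}$ is $q$-uniformly convex. □

For the next two lemmas, fix $n\ge n_0$ and put $\beta=(1+\theta_n^p)^{1/p}\in[1,2]$. For $t\in\mathbb R$ and $g,u\in\mathbb R^2$, write
$$[t,g,u]=\Big(tf_n,\ \frac{\varepsilon_n(g-u)}\beta,\ \frac{\delta_ng+\sigma_nu}\beta\Big),\qquad\bar u=[0,0,u].$$
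The $X$-component of $[t,g,0]$ has norm $\varepsilon_n|g|$, and that of $\bar u$ has norm at most $2\sigma_n|u|$. A computation using (3.8) gives
$$P_n^+[t,g,u]=[t,g,0],\qquad N_p(P_n^-[t,g,u])^p=|t|^p+\varepsilon_n^p\left|\frac{(1-\theta_n^p)g-2u}{1+\theta_n^p}\right|^p. \tag{3.11}$$
By Lemma 3.5,
$$\|[t,g,0]\|^q=(|t|^p+\varepsilon_n^p|g|^p)^{q/p}+|t|^q+\varepsilon_n^q|g|^q. \tag{3.12}$$

Consider the cylinders
$$C_n=\{[t,g,0]:\ |t|\le1,\ |g|\le1\},\qquad D_n=SC_n.$$
The expression (3.12) increases with $|t|$ and $|g|$. Therefore $P_n^+$, followed by the Euclidean projections of $t$ onto $[-1,1]$ and of $g$ onto the unit disc, is a nonexpansive retraction onto $C_n$. Thus $C_n$ and $D_n$ are compact nonexpansive retracts containing $0$. Comparing $[t,g,0]$ with $S[t,-g,0]$ and using Lemma 3.5, we obtain
$$\mathcal H(C_n,D_n)\le3\delta_n,\qquad\operatorname{diam}C_n=\operatorname{diam}D_n\le6. \tag{3.13}$$

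**Lemma 3.6.** *Let $a=[\pm1,e,0]$ with $|e|=1$, and let $|u|\le1$. Then*
$$0\le\|a+\bar u\|^q-\|a\|^q\le K|u|^p.$$
*If $u\cdot e=0$, the upper bound can be replaced by $K\varepsilon_n^p|u|^p$.*

*Proof.* Since $P_n^+$ has norm one, $\|a+s\bar u\|\ge\|a\|$ for all real $s$. Hence $\langle\bar u,Ja\rangle=0$. The first assertion follows from (2.1), because all the vectors involved have bounded norms.

Suppose that $u\cdot e=0$, and put $\zeta=a+2\bar u$. The $X$-component of $\zeta$ has norm at most $5\sigma_n$. By (3.9), we have $\frac12N_p(\zeta)\le1$ and $N_p(P_m^\pm\zeta)\le1$ for $m\ne n$. By (3.11), orthogonality and $p\le2$,
$$N_p(P_n^\pm\zeta)^p\le1+\varepsilon_n^p(1+16|u|^2)^{p/2}\le N_p(a)^p+16\varepsilon_n^p|u|^p.$$
So the last expression also bounds $U(\zeta)^p$. Taking $\eta=\zeta/2$ in the definition of $V(a+\bar u)$ gives
$$V(a+\bar u)^p\le\tfrac12U(\zeta)^p+\tfrac12N_p(a)^p\le V(a)^p+8\varepsilon_n^p|u|^p.$$
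Consequently, $V(a+\bar u)^q\le V(a)^q+K\varepsilon_n^p|u|^p$.

Let $\xi$ be the $X$-component of $a+\bar u$. The argument of the first paragraph, applied in $X$, gives $\|\xi\|_X^p\le\varepsilon_n^p+K\sigma_n^p|u|^p$. Since $\varepsilon_n\le\sigma_n$, the mean value theorem and (3.8) yield
$$N_q(a+\bar u)^q-N_q(a)^q=\|\xi\|_X^q-\varepsilon_n^q\le K\sigma_n^q|u|^p=K\varepsilon_n^p|u|^p.$$
Adding the two estimates proves the lemma. □

This flatness restricts every nonexpansive retraction onto $C_n$. We show this by passing to smaller and smaller scales and summing the errors, as in Gajda's version [13] of Hyers' method for approximately additive mappings.

**Lemma 3.7.** *There is $h_*\in(0,\frac14]$, independent of $n$, with the following property. Let $R$ be a nonexpansive retraction of $E_{p,q}$ onto $C_n$, let $z\in\frac14C_n$, and let $u=h_*e$ with $|e|=1$. If $R(z+\bar u)-z=[t,g,0]$, then $|e\cdot g|\le h_*/2$.*

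*Proof.* For a unit vector $e$, the derivative of the convex function (3.12) at $(\pm1,e)$ has the form
$$(t,g)\mapsto\pm\alpha_1t+\alpha_2\,e\cdot g,$$
where $\alpha_1>0$ and $\alpha_2\ge\varepsilon_n^p$ depend neither on $e$ nor on the sign. For $z\in C_n$ and $u\in\mathbb R^2$, define $\varphi(z,u)\in\mathbb R$ and $\psi(z,u)\in\mathbb R^2$ by
$$R(z+\bar u)-z=\Big[\frac{\alpha_2}{\alpha_1}\varphi(z,u),\ \psi(z,u),\ 0\Big].$$
Both vanish when $u=0$. Put $L_e(z,u)=|\varphi(z,u)|+|e\cdot\psi(z,u)|$.

Let $\lambda,s>0$ with $\lambda+s\le1$, let $z\in\lambda C_n$, and let $|u-u'|\le s$. For $a=[\pm1,e,0]$, the point $z'=z-sa$ lies in $(\lambda+s)C_n$. Nonexpansiveness gives
$$\left\|\frac{R(z+\bar u)-R(z'+\bar u')}s\right\|^q\le\left\|a+\frac{\bar u-\bar u'}s\right\|^q.$$
By convexity, the left side is at least
$$\|a\|^q+\frac{\alpha_2}s\Big(\pm\big(\varphi(z,u)-\varphi(z',u')\big)+e\cdot\big(\psi(z,u)-\psi(z',u')\big)\Big).$$
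We use both signs and both vectors $e,-e$. If $(u-u')\cdot e=0$, Lemma 3.6 then gives
$$L_e(z,u)\le\sup_{z'\in(\lambda+s)C_n}L_e(z',u')+K|u-u'|^ps^{1-p}. \tag{3.14}$$
Without the orthogonality assumption, (3.14) holds with $K\varepsilon_n^{-p}$ in place of $K$.

Define
$$F(h,\lambda)=h^{-1}\sup\{L_e(z,he):\ z\in\lambda C_n,\ |e|=1\}.$$
The version of (3.14) without orthogonality, with $u'=0$ and $s=\frac12$, shows that
$$F(h,\tfrac12)\le K\varepsilon_n^{-p}h^{p-1},\qquad0<h\le\tfrac12. \tag{3.15}$$

Now let $\lambda+\sqrt h\le\frac12$, $z\in\lambda C_n$ and $|e|=1$. Choose an orthonormal basis $e_1,e_2$ with $e=(e_1+e_2)/\sqrt2$. The vector $he-he_i/\sqrt2$ is orthogonal to $e_i$. So (3.14), with $u'=he_i/\sqrt2$ and $s=\sqrt h$, gives
$$L_{e_i}(z,he)\le\frac h{\sqrt2}F\Big(\frac h{\sqrt2},\lambda+\sqrt h\Big)+Kh^{(p+1)/2},\qquad i=1,2.$$
Since $L_e\le(L_{e_1}+L_{e_2})/\sqrt2$, it follows that
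$$F(h,\lambda)\le F\Big(\frac h{\sqrt2},\lambda+\sqrt h\Big)+K_2h^{(p-1)/2}, \tag{3.16}$$
where $K_2$ is independent of $n$ and $R$.

Choose $h_*\le\frac14$ so small that the numbers $h_k=2^{-k/2}h_*$ satisfy
$$\sum_{k\ge0}\sqrt{h_k}\le\tfrac14,\qquad K_2\sum_{k\ge0}h_k^{(p-1)/2}\le\tfrac12.$$
Iterating (3.16), we get $F(h_*,\frac14)\le F(h_k,\frac12)+\frac12$ for every $k$. Let $k\to\infty$ with $n$ fixed. By (3.15), $F(h_*,\frac14)\le\frac12$. □

**Theorem 3.8.** *There is $c>0$, depending only on $p$ and $q$, with the following property. Whenever $0<\delta\le\min\{d,\ell\}$ and $d,\ell<\infty$, there are compact nonexpansive retracts $C,D$ of $E_{p,q}$ and a point $x$ such that*

*(i) $0\in C$, $\|x\|\le d$ and $\mathcal H(C,D)\le\delta$, and both sets have diameter at most $\ell$;*

*(ii) all nonexpansive retractions $R$ onto $C$ and $R'$ onto $D$ satisfy*
$$\|Rx-R'x\|\ge c\,\omega(\delta,d,\ell).$$

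*Proof.* We begin with the pair $C_n,D_n$. Fix a unit vector $e\in\mathbb R^2$, and put
$$u=h_*e,\qquad x_n=[0,u,u]=\big(0,\,0,\,(\delta_n+\sigma_n)u/\beta\big).$$
Then $Sx_n=x_n$ and $\|x_n\|\le\sigma_n$. Let $R$ and $R'$ be nonexpansive retractions onto $C_n$ and $D_n$, and write $w(\zeta)$ for the middle component of $\zeta$. Lemma 3.7, with $z=[0,u,0]$, gives
$$e\cdot w(Rx_n)\ge\frac{\varepsilon_nh_*}{2\beta}\ge\frac{\varepsilon_nh_*}4.$$
The mapping $SR'S$ is also a nonexpansive retraction onto $C_n$. Hence $e\cdot w(R'x_n)\le-\varepsilon_nh_*/4$. Since $\|\zeta\|\ge|w(\zeta)|$,
$$\|Rx_n-R'x_n\|\ge\tfrac12h_*\delta_n^\gamma. \tag{3.17}$$

It remains to rescale. If $p<q$, put
$$\eta=\max\{2\delta/\ell,\ (\delta/d)^{(q-1)/(q-p)}\},$$
so that $\omega(\delta,d,\ell)\le2\delta\eta^{\gamma-1}$. If $p=q$ or $\eta>\delta_{n_0}$, then $\omega(\delta,d,\ell)\le K\delta$. In these cases take $x=0$, $C=\{0\}$, and for $D$ a single point of norm $\delta$.

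Otherwise, choose $n\ge n_0$ with $\eta\le\delta_n<2\eta$, and multiply $C_n,D_n,x_n$ by $\delta/(3\delta_n)$. By (3.13), the new sets have Hausdorff distance at most $\delta$ and diameter at most $2\delta/\delta_n\le\ell$. The new point has norm at most $\delta\sigma_n/\delta_n\le d$. Nonexpansive retractions correspond to one another under dilation, so (3.17) gives
$$\|Rx-R'x\|\ge\tfrac16h_*\delta\,\delta_n^{\gamma-1}\ge c\,\omega(\delta,d,\ell).\qquad\square$$

For $d=\ell=1$, Theorems 3.4 and 3.8 give the optimal exponent $\gamma$. If $p<q$, taking $d=1$ and $\ell$ large shows that the exponent $1-1/p$ of Lemma 3.1 cannot be improved without a bound on the diameter.

Finally, we return to the algorithm (1.1). Being finite-dimensional and smooth, $E_{p,q}$ has a weakly sequentially continuous duality mapping, so it satisfies all the assumptions on the space in [1]. Take $N=1$ and let $T_1$ be the identity of $C$. The point which the algorithm is meant to compute is then $Q_Cu$.

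**Corollary 3.9.** *Let $C,D,x$ be as in Theorem 3.8, and put $z_0=u=x$. For any nonexpansive retractions $R_n$ onto $D$, any $r_n>0$ and any $t_n\in(0,1)$, the sequence defined by*
$$r_n(z_{n+1}-R_nz_{n+1})+z_{n+1}=t_nu+(1-t_n)z_n$$
*satisfies $\|z_n-Q_Cu\|\ge c\,\omega(\delta,d,\ell)-2\delta$ for every $n$.*

*Proof.* The resolvents of $I-R_n$ are nonexpansive and fix $D$ pointwise. By induction, $z_n=G_nu$ for a nonexpansive mapping $G_n$ which fixes $D$ pointwise. So $Q_DG_n$ is a nonexpansive retraction onto $D$. By Theorem 3.8 and (2.5),
$$c\,\omega(\delta,d,\ell)\le\|Q_Dz_n-Q_Cu\|\le\|z_n-Q_Cu\|+\|Q_DQ_Cu-Q_Cu\|\le\|z_n-Q_Cu\|+2\delta.\qquad\square$$

The exponent $\gamma$ is also optimal when one fixed compact set is approximated, as in condition (P1) of [1].

**Corollary 3.10.** *There is a $(p,q)$-space with a weakly sequentially continuous normalized duality mapping which contains compact nonexpansive retracts $C,C^n$ and points $u_n$, $n\ge n_0$, such that $\mathcal H(C^n,C)\le2^{-n}$, $\|u_n\|\le1$, and*
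$$\|Ru_n-R_nu_n\|\ge c\,2^{-n\gamma}/n$$
*for all nonexpansive retractions $R$ onto $C$ and $R_n$ onto $C^n$.*

*Proof.* Take the $\ell_2$-sum of copies of $E_{p,q}$ indexed by $k\ge n_0$. It is a $(p,q)$-space by Lemma 2.4. Its normalized duality mapping acts blockwise, and is weakly sequentially continuous because the blocks are finite-dimensional.

Let $C=\prod_k k^{-1}C_k$, and obtain $C^n$ by replacing the $n$th factor with $n^{-1}D_n$. These sets are compact, and blockwise retractions show that they are nonexpansive retracts. By (3.13), $\mathcal H(C^n,C)\le3\delta_n/n\le2^{-n}$.

Let $u_n$ be $x_n/n$, placed in the $n$th block. Restrict $R$ and $R_n$ to that block, and then project onto it. Since every factor contains $0$, this gives nonexpansive retractions onto $n^{-1}C_n$ and $n^{-1}D_n$. Now apply (3.17). □

**Remark 3.11.** In the proof of [1, Theorem 3.7], sunniness of the retractions onto the perturbed sets is used only through (1.2). So, in a $(p,q)$-space satisfying the hypotheses of that theorem, Lemma 3.1 allows $\sqrt{h_E(\delta_n)}$ to be replaced by $\delta_n^{1-1/p}$, where $\delta_n$ again denotes the error levels of [1]. If the sets $C_i$ are bounded and the retractions of Theorem 3.4 are used, it can be replaced by $\delta_n^\gamma$.

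Our lower bounds concern the distance between retractions and the accuracy at a fixed error level. They do not assert that these summability conditions are necessary for convergence. They establish optimality over the class of $(p,q)$-spaces, and we do not determine the best exponent in an individual space such as $L_p$.

## References

1. Kim, JK, Tuyen, TM: Regularization proximal point algorithm for finding a common fixed point of a finite family of nonexpansive mappings in Banach spaces. Fixed Point Theory Appl. **2011**, 52 (2011)
2. Alber, Y, Reich, S, Yao, J-C: Iterative methods for solving fixed-point problems with nonself-mappings in Banach spaces. Abstr Appl Anal. **2003**, 193–216 (2003)
3. Alber, Y: On the stability of iterative approximations to fixed points of nonexpansive mappings. J Math Anal Appl. **328**, 958–971 (2007)
4. Powell, T, Wiesnet, F: Rates of convergence for asymptotically weakly contractive mappings in normed spaces. arXiv:2104.14495 (2021)
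5. Daniel, JW: The continuity of metric projections as functions of the data. J Approx Theory. **12**, 234–239 (1974)
6. Penot, J-P: Continuity properties of projection operators. J Inequal Appl. **2005**, 509–521 (2005)
7. de Figueiredo, DG, Karlovitz, LA: On the extension of contractions on normed spaces. In: Nonlinear Functional Analysis, Proc Sympos Pure Math, vol. 18, part 1, pp. 95–104. American Mathematical Society (1970)
8. Xu, H-K: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
9. Figiel, T: On the moduli of convexity and smoothness. Stud Math. **56**, 121–155 (1976)
10. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J Math Anal Appl. **75**, 287–292 (1980)
11. Bruck, RE: Nonexpansive projections on subsets of Banach spaces. Pac J Math. **47**, 341–355 (1973)
12. Asplund, E: Averaged norms. Isr J Math. **5**, 227–233 (1967)
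13. Gajda, Z: On stability of additive mappings. Int J Math Math Sci. **14**, 431–434 (1991)
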